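# How Few Densities Can Fluctuate under Multiplicative Weights Updates in Graphical Constant-Sum Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical constant-sum game with a fully mixed Nash Equilibrium (NE), Multiplicative Weights (MW) updates with constant step-size approach the boundary from every fully mixed starting point which is not a NE. Say that a probability density *fluctuates* if its limit inferior is zero and its limit superior is positive. Cheung (2018) proved that at least two densities fluctuate, for two-person games with a unique NE and small step-sizes. He asked whether this extends to graphical games, and whether all densities fluctuate.

We determine the optimal number. For all constant step-sizes, with no uniqueness assumption, at least **three** densities fluctuate from every such starting point, and at least **four** do if the graph is bipartite. Every connected graph with at least two vertices attains its bound on an open set of games with a unique NE, from suitably chosen starting points. In particular, in an $n\times n$ zero-sum game, all but four densities can stay bounded away from zero forever. On a graph with an odd cycle, all players but one can stay bounded away from the boundary. For suitable games depending on the step-sizes, this happens from the uniform starting point.

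The examples come from an exact criterion. When the NE is unique, the fluctuating sets of trajectories with at most two small densities at a time are precisely the directed cycles of an explicit digraph.

## 1 Introduction

Multiplicative Weights (MW) updates are a basic model of learning in games, and of selection in populations. In both readings, one wants to know which strategies come close to extinction. Consider a graphical constant-sum game with a fully mixed Nash Equilibrium (NE). Under Replicator Dynamics (RD), the continuous-time version of MW, every density which starts positive stays bounded away from zero [11]. Under MW updates with constant step-size, Bailey and Piliouras [3] and Cheung [4] showed that every fully mixed trajectory not starting at a NE approaches the boundary. We call such trajectories *nontrivial*.

Approaching the boundary only means that some density is small at each late time. Cheung [4, Theorem 10] went further for two-person zero-sum games with a unique NE and small step-sizes. He showed that at least two densities *fluctuate*: each comes arbitrarily close to zero, and returns above a fixed level infinitely often. He asked whether this holds in graphical games, whether all densities fluctuate, and how to tell which ones do.

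One might expect that all of them do. The relative entropy from the NE diverges, and the same mechanism repels MW updates from the fully mixed equilibria of every subgame. In this paper, we show that "two" can be improved to "four", and no further, however large the game is.

We first prove a lower bound for every nontrivial trajectory, at all constant step-sizes, in every graphical constant-sum game with a fully mixed NE. At least three densities fluctuate. If the graph is bipartite, at least two fluctuate on each side (Theorem 3).

We then give matching examples, all with a unique NE which is fully mixed. For every $n\ge3$, an open set of $n\times n$ zero-sum games has trajectories on which four densities fluctuate and the other $2n-4$ stay bounded away from zero (Theorem 12). On every connected graph with an odd cycle, an open set of games has trajectories on which only three densities fluctuate, and *all three belong to the same player* (Theorem 13). The starting points are specially chosen, and we do not claim that they are typical. They can be arbitrarily close to the NE. If the game is tuned to the step-sizes, the starting point can be the uniform distribution.

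Behind the examples is a characterization for games with a unique NE. Call a nontrivial trajectory *thin* if, for some $c>0$, at most two densities are below $c$ at any time. We define a digraph on the strategies, computable in polynomial time and independent of the step-sizes. Its directed cycles are exactly the fluctuating sets of thin trajectories (Theorem 6). For $3\times3$ games with no ties within a row or column, the digraph also decides whether all densities fluctuate on *every* nontrivial trajectory (Theorem 14). Both answers occur on open sets of games.

**Forward vs. Backward Dynamics.** Our trajectories spend longer and longer periods near mixed equilibria of subgames, although MW updates repel from those equilibria. We find them by running MW backward. The inverse update is an entropic proximal point step (cf. [7]) in the negated game. Such implicit steps decrease the energy which explicit steps increase (cf. [13]). We build a trapping region for the inverse update, using relative entropies from boundary rest points, as is classical for RD [1]. Compactness then gives a forward trajectory which never leaves the region.

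**Other Related Work.** Cheung and Piliouras [5, 6] showed that MW updates expand volume in the space of cumulative payoffs. Their extremism theorem [6] is the closest later result we know. In non-degenerate zero-sum games, with step-size small in terms of $\delta$, a dense set of starting points leads within $\delta$ of a pure profile. Bailey, Nagarajan and Piliouras [2] proved concentration near pure profiles for a stochastic version of MW. Our examples show that deterministic extremism cannot be extended to all nontrivial trajectories.

Our lower bound uses a scaling limit which is a form of continuous-time fictitious play. This idea goes back to the link between RD and best-reply dynamics [8, 9]. For $3\times3$ fictitious play, Sparrow, van Strien and Harris [12] studied a hexagonal orbit along which both players are indifferent, and credited a similar orbit to Berger. Ostrovski and van Strien [10] classified the transition diagrams of $3\times3$ zero-sum games. The arcs of our digraph generalize their "short loops", and our cycles generalize the hexagon. Those papers do not treat discrete-time MW.

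## 2 Preliminary

**Games and Nash Equilibrium.** The players are the vertices of a graph $G$. Player $i$ has a finite strategy set $S_i$, and $S$ is the disjoint union of these sets. The state space $X\subset\mathbb R^S$ is the product of the players' simplices. A point is **fully mixed** if all its coordinates, called **densities**, are positive.

Each edge $\{i,\ell\}$ carries payoff matrices $A^{i\ell}$ and $A^{\ell i}$ such that $A^{i\ell}+(A^{\ell i})^{\mathsf T}$ has constant entries. Let $A$ be the $S\times S$ matrix with these blocks and zeros elsewhere. The payoff to strategy $s$ at $x$ is $(Ax)_s$. A two-person zero-sum game with matrix $R$ has $A^{12}=R$ and $A^{21}=-R^{\mathsf T}$.

Call a vector **flat** if it is constant on each $S_i$. Let $V$ be the orthogonal complement of the flat vectors, and let $P$ be the orthogonal projection onto $V$. The constant-sum condition makes $M:=PAP$ skew-symmetric. For $s\in S_i$, put
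$$g_s(x):=(Ax)_s-\sum_{j\in S_i}x_j(Ax)_j .$$
Since $(x-z)\cdot A(x-z)=0$, we have
$$x\cdot g(z)+z\cdot g(x)=0\qquad\text{for all }x,z\in X.\tag{1}$$
A point $z$ is a NE if $g(z)\le0$.

*Throughout, the game has a fully mixed NE $x^*$.* Then $g(x^*)=0$. By (1), a point $z$ is a NE if and only if $g(z)=0$, that is, $Az$ is flat. Hence the NE is unique if and only if $M$ is invertible on $V$.

**Multiplicative Weights Updates.** Player $i$ has an arbitrary constant step-size $\varepsilon_i>0$, and we write $\varepsilon_s=\varepsilon_i$ for $s\in S_i$. The update is $x(t+1)=\Phi(x(t))$, where
$$\Phi(x)_s=\frac{x_s e^{\varepsilon_i g_s(x)}}{Z_i(x)},\qquad Z_i(x)=\sum_{j\in S_i}x_je^{\varepsilon_i g_j(x)}\qquad(s\in S_i).$$
The map $\Phi$ is continuous on $X$ and preserves supports. It fixes $x$ exactly when $g(x)$ vanishes on the support of $x$.

A trajectory is **nontrivial** if $x(0)$ is fully mixed and is not a NE. A strategy $s$, or its density, is **permanent** if $\liminf_t x_s(t)>0$. It **fluctuates** if $\liminf_t x_s(t)=0<\limsup_t x_s(t)$.

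**Relative Entropy.** Let
$$D(z\|x):=\sum_s\frac{z_s}{\varepsilon_s}\ln\frac{z_s}{x_s},\qquad H(x):=D(x^*\|x),\qquad d(x):=\sum_i\frac{\ln Z_i(x)}{\varepsilon_i}.$$
The function $d$ is continuous on $X$. By Jensen's inequality, $d\ge0$, with equality exactly at the fixed points of $\Phi$. The next two lemmas are versions of results in [3, 4]. We include proofs because we need boundary reference points and arbitrary step-sizes.

**Lemma 1.** *If the support of $z$ is contained in that of $x$, then*
$$D(z\|\Phi(x))-D(z\|x)=x\cdot g(z)+d(x).$$

*Proof.* The left side equals $-z\cdot g(x)+d(x)$. Apply (1). □

**Lemma 2.** *On a nontrivial trajectory, $H(x(t))\to\infty$.*

*Proof.* By Lemma 1, $H$ increases by $d(x(t))$ at time $t$. If $H$ stays bounded, the trajectory has a fully mixed limit point $z$ with $d(z)=0$, so $g(z)=0$. Then $D(z\|x(t))$ is non-decreasing and tends to zero along a subsequence. This forces $x(0)=z$, a contradiction. □

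## 3 Three or Four Densities Must Fluctuate

**Theorem 3.** *In a graphical constant-sum game with a fully mixed NE $x^*$, every nontrivial trajectory satisfies the following.*

*(a) At least three densities fluctuate.*

*(b) If $G$ is bipartite, at least two densities fluctuate on each side.*

*(c) If the NE is unique, then $\limsup_t x_s(t)\ge x_s^*$ for every $s$. Thus each density is either permanent or fluctuating.*

We compare this with [4, Theorem 10]. There, payoffs lie in $[-1,1]$, and $\theta(\mathcal G)$ is the least change in game value caused by deleting one strategy. The step-sizes must be below $\theta(\mathcal G)/7$, and two densities are shown to return to the level $\theta(\mathcal G)/7$. Moving the mass $x_s^*$ to another strategy shows that $\theta(\mathcal G)\le2x_s^*$. So part (c) also improves that level.

The proof views the logarithms of the densities on the scale of $H$. On this scale, the strategies which are nearly extinct are not played at all.

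**Lemma 4.** *Given a nontrivial trajectory, there are a bounded Lipschitz function $a:[0,\infty)\to\mathbb R_{\ge0}^S$ and a measurable function $\xi:[0,\infty)\to X$ with the following properties, where $O(\sigma):=\{s:a_s(\sigma)>0\}$.*

*(a) For every $\sigma$, some $\omega$-limit point of the trajectory vanishes on all of $O(\sigma)$. In particular, $O(\sigma)$ contains no entire $S_i$.*

*(b) For almost every $\sigma$, the vector $\xi(\sigma)$ vanishes on $O(\sigma)$, the derivative $\dot a(\sigma)$ vanishes off $O(\sigma)$, and $\dot a(\sigma)=-g(\xi(\sigma))$.*

*(c) $z\cdot a(\sigma)=1$ for every NE $z$ and every $\sigma$.*

*(d) $\xi_s\le\limsup_t x_s(t)$ almost everywhere, for every $s$.*

*(e) Every limit point of $\frac1\tau\int_0^\tau\xi$, as $\tau\to\infty$, is a NE.*

We call $(a,\xi)$ a **scaling limit** of the trajectory. The lemma is proved in Section 7.

*Proof of Theorem 3.* Let $F$ be the set of strategies $s$ such that $a_s$ is not identically zero and $\xi_s$ is not almost everywhere zero. By Lemma 4(a,d), every member of $F$ fluctuates. By Lemma 4(b), every member of $F$ lies outside $O(\sigma)$ on a set of positive measure. Let $z$ be a limit point from Lemma 4(e). For $s\notin F$ we have $z_s=0$ or $a_s\equiv0$, so
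$$\sum_{s\in F}z_sa_s(\sigma)=1\qquad\text{for all }\sigma.\tag{2}$$

(a) By (2), $O(\sigma)$ always meets $F$, so $|F|\ge2$. Suppose that $F=\{s,s'\}$. Discard a null set of times, so that Lemma 4(b) holds at the remaining times, and every coordinate of $\xi$ which vanishes almost everywhere vanishes at all of them. Choose a remaining time $\sigma_0$ with $\xi_s(\sigma_0)>0$. Then $a_s(\sigma_0)=0$, so $s'\in O(\sigma_0)$ and $\xi_{s'}(\sigma_0)=0$.

We claim that $\dot a_s(\sigma)=0$ at every remaining time $\sigma$.

- If $s\notin O(\sigma)$, this is part of Lemma 4(b).
- If $s\in O(\sigma)$ and $s'\notin O(\sigma)$, then $z_s>0$ by (2), and $\dot a_{s'}(\sigma)=0$. Differentiating (2) gives the claim.
- If $s,s'\in O(\sigma)$, then (1) gives
$$0=\xi(\sigma_0)\cdot\dot a(\sigma)+\xi(\sigma)\cdot\dot a(\sigma_0)=\xi_s(\sigma_0)\,\dot a_s(\sigma).$$

Hence $a_s\equiv a_s(\sigma_0)=0$, which contradicts $s\in F$.

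(b) Write vectors as $x=(x_I,x_J)$, where $I$ and $J$ collect the strategies of the two sides. The payoffs on each side depend only on the other side. Therefore $(x_I^*,z_J)$ is a NE, and Lemma 4(c) gives $x_I^*\cdot a_I=z_I\cdot a_I$ at all times.

Suppose that Lemma 4(b) holds at $\sigma$ and that $z_I\cdot a_I(\sigma)=0$. Then $a_I(\sigma)=0$, so $g_I(\xi(\sigma))=0$. It follows that $(x_I^*,\xi_J(\sigma))$ is a NE. Its inner product with $a(\sigma)$ is zero, contradicting Lemma 4(c).

So $O(\sigma)$ meets $F\cap I$ for almost every $\sigma$. No single member of $F$ lies in $O(\sigma)$ almost always, and hence $|F\cap I|\ge2$. The same holds for $J$.

(c) By Lemma 4(e), the averages of $\xi$ converge to $x^*$. Apply Lemma 4(d). □

## 4 Thin Trajectories and Directed Cycles

In this section the NE is unique. Let $B$ be the matrix which inverts $M$ on $V$ and annihilates flat vectors. It is skew-symmetric. Since $Bg(x)=BAx=BA(x-x^*)$, we have
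$$x-x^*=Bg(x)\qquad\text{for all }x\in X.\tag{3}$$
Put $K_{ss'}:=B_{ss'}/(x_s^*x_{s'}^*)$. Define a digraph $\Gamma$ on $S$ by drawing an arc $s\to s'$ when
$$K_{ss'}>0\quad\text{and}\quad K_{ss'}+K_{s'j}+K_{js}>0\ \text{ for all }j\notin\{s,s'\}.\tag{4}$$
For rational payoffs, $\Gamma$ can be computed in polynomial time by linear algebra.

The three-term sum in (4) changes sign when two of its indices are exchanged. So each vertex has at most one outgoing arc and at most one incoming arc. Every component of $\Gamma$ is therefore a directed path, possibly a single vertex, or a directed cycle.

**Lemma 5.** *For $s\ne s'$, the map $\Phi$ has a fixed point with support exactly $S\setminus\{s,s'\}$ if and only if $s$ and $s'$ are adjacent in $\Gamma$. If $s\to s'$, this fixed point $z$ is unique, and*
$$g(z)=\frac1{K_{ss'}}\left(\frac{e_s}{x_s^*}-\frac{e_{s'}}{x_{s'}^*}\right),\qquad z_j=x_j^*\,\frac{K_{ss'}+K_{s'j}+K_{js}}{K_{ss'}}.\tag{5}$$

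The proof is in Section 7. Thus an arc $s\to s'$ is a subgame equilibrium near which $s$ recovers and $s'$ declines.

Recall that a nontrivial trajectory is **thin** if there is $c>0$ such that, at every time, at most two densities are below $c$.

**Theorem 6.** *Suppose that a graphical constant-sum game has a unique NE which is fully mixed, and fix any step-sizes.*

*(a) The fluctuating strategies of a thin trajectory form the vertex set of a directed cycle of $\Gamma$.*

*(b) For every directed cycle $C$ of $\Gamma$ and every sufficiently small $\rho>0$, there is a thin trajectory with $\|x(0)-x^*\|_2=\rho$ on which the strategies of $C$ fluctuate and all others are permanent.*

Part (a) needs one more fact about scaling limits.

**Lemma 7.** *In a scaling limit, $|O(\sigma)|\ge2$ almost everywhere. Suppose further that, for almost all sufficiently large $\sigma$, the set $O(\sigma)$ consists of the two ends of an arc inside a fixed set $C\subseteq S$. Then $C$ contains a directed cycle.*

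*Proof.* Consider a time at which Lemma 4(b) holds. By Lemma 4(c), $O(\sigma)$ is nonempty and $x^*\cdot\dot a=0$. If $O(\sigma)=\{s\}$, this gives $\dot a=0$. Then $\xi=x^*$ by (3), contradicting $\xi_s=0$.

If $O(\sigma)=\{s,s'\}$ with $s\to s'$, rows $s$ and $s'$ of $\xi-x^*=-B\dot a$ give
$$x_{s'}^*\dot a_{s'}=-x_s^*\dot a_s=1/K_{ss'}.$$
If $C$ contains no directed cycle, label its vertices by integers $\pi(s)$ which increase along arcs. Then $\sum_{s\in C}\pi(s)x_s^*a_s$ eventually grows at least linearly. This is impossible, since $a$ is bounded. □

*Proof of Theorem 6(a).* Let $\Omega$ be the $\omega$-limit set and $C$ the fluctuating set. By Theorem 3(c), $C$ consists of the coordinates which vanish somewhere on $\Omega$. Every point of $\Omega$ has a zero coordinate by Lemma 2, and has at most two coordinates below $c$.

Suppose that $y\in\Omega$ has two zero coordinates $s,s'$. Along the orbit of $y$, all other densities are at least $c$. So the logarithm of the ratio of any two of them is bounded. If both belong to one player, their time-averaged payoffs therefore agree in the limit. Any limit point of the time averages of this orbit is thus a fixed point with support $S\setminus\{s,s'\}$. By Lemma 5, $s$ and $s'$ are adjacent.

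For each component of $\Gamma$, consider the points of $\Omega$ with a zero coordinate in that component. These sets are compact, pairwise disjoint and $\Phi$-invariant, and they cover $\Omega$. By uniform continuity, a point sufficiently close to one of them cannot be mapped close to another. Since the trajectory approaches $\Omega$, only one of them is nonempty. So $C$ lies in a single component.

By Lemmas 4(a) and 7, $O(\sigma)$ is almost always an adjacent pair inside $C$. By Lemma 7, $C$ contains a directed cycle. That cycle is the whole component, and hence equals $C$. □

We turn to part (b). To prescribe the starting point later, we treat a family of games at once. For $\theta\in X$, put $v=\theta-x^*$, and let $\mathcal G_\theta$ be the game with edge matrices
$$(I-\mathbf 1v_i^{\mathsf T})\,A^{i\ell}\,(I-v_\ell\mathbf 1^{\mathsf T}).$$
It is a constant-sum game on the same graph, and its payoff vector differs from $A(x-v)$ by a flat vector. So it has the same matrices $M$ and $B$. When $\theta$ is fully mixed, its unique NE is $\theta$. The original game is $\mathcal G_{x^*}$.

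Name the strategies of $C$ so that $1\to2\to\cdots\to k\to1$, with indices modulo $k$. Let
$$\Theta:=\{\theta\in X:\|\theta-x^*\|_2\le\rho\}.$$
Take $\rho\le\frac13\min_s x_s^*$ so small that the strict inequalities (4) for $C$ hold in every $\mathcal G_\theta$ with $\theta\in\Theta$. Let $z^r=z^r(\theta)$ be the fixed point of the arc $r\to r+1$. By (5), it is continuous in $\theta$.

**Lemma 8.** *Let $\Phi_\theta$ be the MW map of $\mathcal G_\theta$. Then $(\theta,x)\mapsto(\theta,\Phi_\theta(x))$ is a homeomorphism of $\Theta\times X$.*

The proof is in Section 7. Denote the inverse by $\Psi(\theta,x)=(\theta,\Psi_\theta(x))$. The next lemma is the main step of the construction.

**Lemma 9.** *There are a compact set $W\subseteq\Theta\times X$ and a constant $c>0$ such that:*

*(a) $\Psi(W)\subseteq W$;*

*(b) for each $(\theta,x)\in W$, there is $r$ such that $x_s\ge c$ for all $s\notin\{r,r+1\}$;*

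*(c) $(\theta,(1-\tau)\theta+\tau z^1(\theta))\in W$ for all $\theta\in\Theta$ and $\tau\in[0,1]$.*

The idea is as follows. Backward in time, an orbit near $z^r$ stays near it until strategy $r+1$ reappears. If strategy $r$ is then extremely rare, the orbit follows the face $x_r=0$, in which it is attracted to $z^{r-1}$. Otherwise $H$ is bounded, and it stays bounded from then on.

*Proof.* All sets below lie in $\Theta\times X$, and all constants are uniform in $\theta$ and $r$. We suppress $\theta$, so that $H(x)$ now means $D(\theta\|x)$. Choose $Q>1$ such that $\Psi$ multiplies each density by a factor in $[1/Q,Q]$.

Let $D_r(x):=D(z^r\|x)$. This is a continuous function into $[0,\infty]$ which vanishes only at $z^r$. Its sublevel sets are compact, and on each of them the densities outside $\{r,r+1\}$ are bounded away from zero. If $D_r(x)<\infty$ and $y=\Psi(x)$, then Lemma 1 and (5) give
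$$D_r(y)=D_r(x)-\alpha_ry_r+\beta_ry_{r+1}-d(y),\tag{6}$$
where $\alpha_r,\beta_r$ are positive continuous functions of $\theta$. Let $\beta$ be an upper bound for all $\beta_r$.

*Step 1: staying near $z^r$.* The factor by which $\Psi$ multiplies $x_{r+1}$ is continuous on $\Theta\times X$. At $z^r$ it equals $\exp(\varepsilon_{r+1}\beta_r)>1$, where $\varepsilon_{r+1}$ is the step-size of the owner of strategy $r+1$. By compactness, there are $\eta>0$ and $\lambda>1$ such that
$$D_r(x)\le2\eta\quad\Longrightarrow\quad\Psi(x)_{r+1}\ge\lambda x_{r+1}.$$
Set $\mu=\beta\lambda/(\lambda-1)$ and $\delta=\eta/(\mu Q)$, and define compact sets
$$U_r:=\{D_r(x)\le\eta+\mu x_{r+1},\ x_{r+1}\le\delta\},\qquad Y_r:=\{D_r(x)\le2\eta,\ x_{r+1}\ge\delta\}.$$
If $x\in U_r$ and $y=\Psi(x)$, then $D_r(x)\le2\eta$, and (6) gives
$$D_r(y)\le\eta+\left(\frac\mu\lambda+\beta\right)y_{r+1}=\eta+\mu y_{r+1}\le\eta+\mu Q\delta=2\eta.$$
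Therefore
$$\Psi(U_r)\subseteq U_r\cup Y_r.\tag{7}$$

*Step 2: passing to $z^{r-1}$.* On $Y_r$, all densities other than $x_r$ are at least some $c_1>0$. Take $x\in Y_r$ with $x_r=0$. Then $D_{r-1}(x)$ is finite.

Apply (6) with index $r-1$ along the backward orbit $y(t)=\Psi^t(x)$. Its positive term vanishes, because $y_r(t)=0$. Hence $D_{r-1}(y(t))$ is non-increasing, and both $y_{r-1}(t)$ and $d(y(t))$ tend to zero. Every limit point is thus a fixed point which vanishes at $r-1$ and $r$. Its other coordinates are positive, since $D_{r-1}$ is finite there. By Lemma 5, it is $z^{r-1}$.

So the continuous functions $D_{r-1}\circ\Psi^t$ decrease pointwise to zero on the compact set $Y_r\cap\{x_r=0\}$. By Dini's theorem, there is $N\ge1$ such that $D_{r-1}\circ\Psi^N<\eta$ on this set, for every $r$.

The conditions $D_{r-1}(\Psi^Nx)<\eta$ and $(\Psi^Nx)_r<\delta$ define a relatively open subset of $Y_r$ containing $Y_r\cap\{x_r=0\}$. On its compact complement, $x_r$ is at least some $c_2>0$. With $c_3:=Q^{-N}\min\{c_1,c_2\}$, we obtain
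$$\Psi^N(Y_r)\subseteq U_{r-1}\cup\{x:\min_sx_s\ge c_3\}.\tag{8}$$

*Step 3: closing the region.* The set $U_1$ is a neighbourhood of the compact graph of $z^1$. So there is $\tau_0<1$ such that the points in (c) with $\tau\ge\tau_0$ lie in $U_1$. Those with $\tau\le\tau_0$ are bounded away from the boundary. Choose $h$ so large that $\{H\le h\}$ contains the latter points and the set $\{\min_sx_s\ge c_3\}$. Put
$$W:=\{H\le h\}\ \cup\ \bigcup_rU_r\ \cup\ \bigcup_r\bigcup_{t=0}^{N-1}\Psi^t(Y_r).$$
This set is compact and satisfies (c). By Lemma 1, $\Psi$ does not increase $H$. Together with (7) and (8), this proves (a).

On $\{H\le h\}$, all densities are bounded away from zero. On $U_r\cup Y_r$, those outside $\{r,r+1\}$ are, and $N$ steps reduce them by a factor of at most $Q^N$. This proves (b). □

*Proof of Theorem 6(b).* The compact sets $\Psi^t(W)$ are nested. Let $W_\infty$ be their intersection. The forward orbit of any point of $W_\infty$ stays in $W$. If this orbit is nontrivial, Lemma 9(b) shows that it is thin and that every strategy outside $C$ is permanent. By part (a), its fluctuating set is then exactly $C$.

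For $t\ge0$, define the continuous function
$$f_t(\theta,\tau):=\Psi_\theta^t\big((1-\tau)\theta+\tau z^1(\theta)\big)-\theta\qquad\text{on }\Theta\times[0,1].$$
By Lemma 9(c), $(\theta,\theta+f_t(\theta,\tau))\in\Psi^t(W)$. Both $\theta$ and $z^1$ are fixed points, and $z^1$ has a zero coordinate. Hence
$$f_t(\theta,0)=0,\qquad\|f_t(\theta,1)\|_2\ge2\rho.\tag{9}$$
By the intermediate value theorem, each $\Psi^t(W)$ meets the compact set $\{(x^*,x):\|x-x^*\|_2=\rho\}$. So $W_\infty$ meets it too. Every such $x$ is fully mixed and is not a NE. □

We can also fix the starting point and move the game.

**Proposition 10.** *In the setting of Theorem 6(b), there is $\theta$ with $\|\theta-x^*\|_2=\rho$ such that, in $\mathcal G_\theta$, the trajectory starting at $x^*$ is thin and has fluctuating set $C$.*

*Proof.* Fix $t$ and write $f=f_t(\theta,\tau)$. Let $[\,\cdot\,]$ denote truncation to $[0,1]$. By Brouwer's theorem, the map
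$$(\theta,\tau)\mapsto\left(x^*-\frac{\rho f}{\max\{\rho,\|f\|_2\}},\ \big[\tau+\rho-\|f\|_2\big]\right)$$
has a fixed point in $\Theta\times[0,1]$. By (9), the fixed point has $0<\tau<1$. Hence $\|f\|_2=\rho$ and $\theta+f=x^*$.

Thus every $\Psi^t(W)$ meets the compact set $\{(\theta,x^*):\|\theta-x^*\|_2=\rho\}$, and so does $W_\infty$. The corresponding trajectory is nontrivial, since $\theta\ne x^*$. □

The digraph also identifies exactly when the bound of three is attained.

**Corollary 11.** *A graphical constant-sum game with a unique NE which is fully mixed has a nontrivial trajectory with exactly three fluctuating densities if and only if $\Gamma$ has a directed triangle.*

The proof is in Section 7.

## 5 A Few Fluctuate, All Others Are Permanent

It remains to find games whose digraphs have short cycles. Invertibility of $M$ on $V$, full mixedness of the NE, and the inequalities (4) all persist under small changes of the constant-sum payoffs. So a cycle in one game is a cycle in an open set of games. Multiplying all payoffs by a positive number does not change $\Gamma$, so the examples can be normalized as desired.

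**Theorem 12.** *Let $n\ge3$, and let*
$$R_n:=\begin{pmatrix}2/3&1/3&0\\1/3&2/3&0\\0&0&I_{n-2}\end{pmatrix}.$$

*(a) Every zero-sum game in some neighbourhood of $R_n$ has a unique NE, which is fully mixed. For all step-sizes, it has thin trajectories starting arbitrarily close to the NE on which only the first two strategies of each player fluctuate. The other $2n-4$ strategies are permanent.*

*(b) For all step-sizes, there are games arbitrarily close to $R_n$ in which the uniform starting point gives a thin trajectory with this fluctuating set.*

*(c) Let $F_1,F_2$ be proper subsets of $\{1,\dots,n\}$, each with at least two elements. Some $n\times n$ zero-sum game with a unique NE, which is fully mixed, has for all step-sizes a nontrivial trajectory whose fluctuating rows are $F_1$ and whose fluctuating columns are $F_2$.*

By part (c), as long as each player has a permanent strategy, Theorem 3(b) is the only general restriction on the fluctuating set.

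*Proof.* With $w=e_1-e_2$, we have $R_n=I-\frac13ww^{\mathsf T}$. The uniform profile is a NE. On vectors with sum zero, $R_n$ is inverted by
$$T:=I-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}+ww^{\mathsf T}.$$
So the NE is unique, and
$$K=n^2\begin{pmatrix}0&-T\\T&0\end{pmatrix}.$$
Write $\bar\ell$ for column $\ell$. Condition (4) says that $\bar\ell\to i$ when $T_{i\ell}$ is positive and is the strict maximum of its row and of its column. Likewise, $i\to\bar\ell$ when $T_{i\ell}$ is negative and is the strict minimum of both.

Now $T_{11}=T_{22}=2-\frac1n$ and $T_{12}=T_{21}=-1-\frac1n$. All other entries in the first two rows and columns equal $-\frac1n$. Hence $\Gamma$ contains the cycle
$$\bar1\to1\to\bar2\to2\to\bar1.$$
Parts (a) and (b) follow from Theorem 6 and Proposition 10.

For (c), partition the rows into nonempty groups $I_1,I_2,I_3$ with $I_1\cup I_2=F_1$. Partition the columns into $J_1,J_2,J_3$ in the same way. Let $\widetilde R$ have the constant entry $(R_3)_{\alpha\beta}$ on $I_\alpha\times J_\beta$.

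For either player, the vectors with sum zero on each group form a space of dimension $n-3$. Let $R'$ map this space for the columns isomorphically onto this space for the rows, and annihilate the vectors which are constant on each column group. Consider the game $\widetilde R+R'$.

Giving each group mass $1/3$, spread uniformly, yields a fully mixed NE. Suppose that $v$ has sum zero and $(\widetilde R+R')v$ is constant. The vector $\widetilde Rv$ is constant on groups, while $R'v$ has sum zero on groups. Hence $R'v=0$, so $v$ is constant on groups. Its group sums vanish by uniqueness in $R_3$, so $v=0$. The same argument applies to the transpose, and the NE is unique.

MW updates preserve uniformity within groups. On such profiles, the group masses follow MW updates in $R_3$. Lifting a trajectory from (a) proves (c). □

**Theorem 13.** *Let $G$ be a connected graph with at least two vertices. There are strategy sets, each of size at least two, and a nonempty open set of constant-sum games on $G$ with the following properties. Each game has a unique NE, which is fully mixed. For all step-sizes, it has a thin trajectory on which:*

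*(a) exactly four densities fluctuate, if $G$ is bipartite;*

*(b) exactly three densities fluctuate, all belonging to one player, if $G$ is not bipartite.*

*All other densities are permanent. For given step-sizes, some game in this set has such a trajectory from the uniform starting point.*

In case (b), feedback around an odd cycle lets one player play Rock-Paper-Scissors against herself. The other players pass the feedback along without approaching the boundary.

*Proof.* Choose a *core*: one edge in case (a), and an odd cycle in case (b). Let $\nu_i=2$ for core players in case (a), let $\nu_i=3$ for core players in case (b), and let $\nu_i=1$ for all other players. Give Player $i$ exactly $n_i=\nu_i+\deg(i)$ strategies.

Let $V_i^0$ consist of her vectors with sum zero which are supported on her first $\nu_i$ strategies. Its orthogonal complement among her vectors with sum zero has dimension $\deg(i)$. Choose an orthonormal basis $(b_{i,e})$ of this complement, indexed by the edges $e$ at $i$.

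Below we define a skew-symmetric core matrix $A^0$. It is invertible on $V^0:=\bigoplus_iV_i^0$ and zero on the orthogonal complement of $V^0$. On each edge $e=\{i,\ell\}$ with $i<\ell$, we add the zero-sum game $\Lambda\,b_{i,e}b_{\ell,e}^{\mathsf T}$. The uniform profile is then the unique NE, and
$$B=B^0+\mathcal O(1/\Lambda),$$
where $B^0$ inverts $A^0$ on $V^0$ and vanishes on its complement. So it suffices to verify (4) for the matrix $K^0$ obtained from $B^0$ and the uniform profile, and then take $\Lambda$ large. Theorem 6 and Proposition 10 give the conclusions. All core blocks below are padded with zeros.

(a) On the core edge $\{1,2\}$, use the zero-sum game $ww^{\mathsf T}$ with $w=e_1-e_2$. The $(2,1)$ block of $K^0$ is a positive multiple of $ww^{\mathsf T}$. The $(1,2)$ block is its negative transpose, and all other blocks vanish. As in Theorem 12, (4) holds for $\bar1\to1\to\bar2\to2\to\bar1$.

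(b) Let the odd cycle consist of Players $1,\dots,k$. Put
$$\Pi=I_3-\tfrac13\mathbf 1\mathbf 1^{\mathsf T},\qquad J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},$$
so that $J^2=-3\Pi$. For a small $\gamma>0$, let the $(1,2)$ block of $A^0$ be $\gamma\Pi$. Let the $(i,i+1)$ block be $\Pi$ for $2\le i<k$, and let the $(k,1)$ block be $\gamma J$. Complete the matrix by skew-symmetry. For $v\in V^0$,
$$
\begin{aligned}
(A^0v)_1&=\gamma v_2+\gamma Jv_k,&\qquad (A^0v)_2&=v_3-\gamma v_1,\\
(A^0v)_i&=v_{i+1}-v_{i-1}\quad(2<i<k),&\qquad (A^0v)_k&=\gamma Jv_1-v_{k-1}.
\end{aligned}
$$
Since $k$ is odd, the components $2,\dots,k$ vanish exactly when
$$v_3=v_5=\dots=v_k=\gamma v_1,\qquad v_2=v_4=\dots=v_{k-1}=\gamma Jv_1.$$
In that case $(A^0v)_1=2\gamma^2Jv_1$. This proves that $A^0$ is invertible on $V^0$.

Let $s$ be one of the first three strategies of Player 1. Column $s$ of $B^0$ is the vector $v$ above with $v_1=-Je_s/(6\gamma^2)$. Among these three strategies we therefore have
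$$K^0_{12}=K^0_{23}=K^0_{31}=\frac{n_1^2}{6\gamma^2}.$$
For every other strategy $j$ in the game, $K^0_{js}=\mathcal O(1/\gamma)$. So (4) holds for $1\to2\to3\to1$ when $\gamma$ is small. □

Some games admit no permanent density at all. For $3\times3$ games without ties, we can say exactly which, with no thinness assumption.

**Theorem 14.** *Consider a $3\times3$ zero-sum game with a unique NE which is fully mixed, in which no two entries of a row or of a column are equal. Fix any step-sizes. All six densities fluctuate on every nontrivial trajectory if and only if $\Gamma$ has no directed cycle of length four.*

The proof is in Section 7. For Rock-Paper-Scissors, with the matrix $J$ above, $\Gamma$ is the cycle $1\to\bar2\to3\to\bar1\to2\to\bar3\to1$. So in this game and all nearby zero-sum games, every density fluctuates on every nontrivial trajectory. By Theorem 12, this fails in every game near $R_3$.

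## 6 Discussion and Some Open Problems

On a connected graph with at least two players, the least number of fluctuating densities on a nontrivial trajectory is four if the graph is bipartite, and three otherwise. Several questions remain.

- Theorem 6 decides which fluctuating sets occur on thin trajectories. It does not determine the fluctuating set of a given starting point. Also, our starting points, and the games in Proposition 10, come from compactness. Can they be approximated efficiently?
- When the NE is unique, the proof of Corollary 11 shows that a nontrivial trajectory with three fluctuating densities is thin. Is the same true for four densities in two-person games?
- Theorem 12(c) leaves out one case. In a two-person game with a unique NE, can all densities of one player fluctuate while the opponent has a permanent density?

## 7 Missing Proofs

**Proof of Lemma 4.** Let $L_s(t):=-\varepsilon_s^{-1}\ln x_s(t)$, extended to real $t\ge0$ by linear interpolation. The increment $L(t+1)-L(t)$ is bounded, and it differs from $-Ax(t)$ by a flat vector. By Lemma 2, $h_k:=x^*\cdot L(k)\to\infty$. Define
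$$a^k(\sigma):=\frac{L(k+h_k\sigma)}{h_k},\qquad \xi^k(\sigma):=x(k+\lfloor h_k\sigma\rfloor).$$
The functions $a^k$ are nonnegative and uniformly Lipschitz, and $x^*\cdot a^k(0)=1$. Along a subsequence, $a^k\to a$ locally uniformly, and $\xi^k\to\xi$ in the weak-star topology of $L^\infty$. Since $X$ is closed and convex, we may take $\xi$ to have values in $X$. Part (d) follows from the weak-star convergence. Passing to the limit in the integrated update rule gives
$$P\big(a(\tau)-a(0)\big)=-PA\int_0^\tau\xi.\tag{10}$$

If $a_s(\sigma)>0$, then $\xi_s^k\to0$ uniformly near $\sigma$. This proves (a) and the first claim of (b). The second claim holds because a nonnegative function has derivative zero at any interior zero where it is differentiable.

By (10), $\dot a+g(\xi)$ is flat almost everywhere. Its $\xi$-weighted sum over each $S_i$ is zero, by the first two claims and the definition of $g$. So it vanishes, which completes (b).

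Let $z$ be a NE. By Lemma 1, $(z-x^*)\cdot L(t)$ is constant, so $z\cdot a(0)=1$. By (1), $z\cdot\dot a=\xi\cdot g(z)=0$ almost everywhere. This proves (c), and taking $z=x^*$ shows that $a$ is bounded. Dividing (10) by $\tau$ now proves (e). □

**Proof of Lemma 5.** Let $z$ be a fixed point with support $S\setminus\{s,s'\}$. Then $g(z)$ is supported on $\{s,s'\}$, and rows $s,s'$ of (3) read
$$-x_s^*=B_{ss'}\,g_{s'}(z),\qquad -x_{s'}^*=-B_{ss'}\,g_s(z).$$
So $B_{ss'}\ne0$. Order the pair so that $K_{ss'}>0$. These equations give the first formula in (5), and (3) then gives the second. Hence $z$ is unique, and positivity of its other coordinates is exactly (4).

Conversely, suppose that $s\to s'$. Let $u$ be the right side of the first formula in (5), and put $z=x^*+Bu$. Then $z-x^*\in V$, and $z$ satisfies the second formula. By (4), $z$ lies in $X$ and has support $S\setminus\{s,s'\}$. By (3), $B(g(z)-u)=0$, so $g(z)-u$ is flat. Its $z$-weighted sum over each $S_i$ is zero. Thus $g(z)=u$, and $z$ is a fixed point. □

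**Proof of Lemma 8.** A continuous bijection of a compact metric space is a homeomorphism. So it suffices to show that $\Phi$ is bijective in each game.

Suppose that $\Phi(x)=\Phi(x')$. Then $x$ and $x'$ have the same support. On that support,
$$\varepsilon_s^{-1}(\ln x_s-\ln x'_s)+(A(x-x'))_s$$
depends only on the owner of $s$. Multiply by $x_s-x'_s$ and sum. Since $(x-x')\cdot A(x-x')=0$, we get $D(x\|x')+D(x'\|x)=0$. So $x=x'$.

Given $y\in X$, send $x$ to the profile whose densities are proportional, within each player, to $y_s\exp(-\varepsilon_s(Ax)_s)$. This continuous self-map of $X$ has a fixed point $x$ by Brouwer's theorem, and $\Phi(x)=y$. □

**Proof of Corollary 11.** By Theorem 6, it suffices to show that a nontrivial trajectory with a fluctuating set $C$ of size three is thin. Suppose not. The other strategies are permanent, so some $\omega$-limit point vanishes on all of $C$. Averaging its orbit, as in the proof of Theorem 6(a), gives a fixed point with support $S\setminus C$. By (3), $x_C^*$ lies in the range of the principal submatrix $B_{CC}$.

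In a scaling limit, $a$ is supported on $C$. So $\xi_C=x_C^*-B_{CC}\dot a_C$ lies in this range almost everywhere. By Lemma 7, $\xi_C$ has at most one nonzero entry almost everywhere. Its averages converge to $x_C^*$, so the range contains all three coordinate vectors. This is impossible, since a $3\times3$ skew-symmetric matrix is singular. □

**Proof of Theorem 14.** A cycle of length four gives a trajectory with two permanent densities, by Theorem 6. Conversely, suppose that some density does not fluctuate on a nontrivial trajectory. By Theorem 3(c) it is permanent, and by symmetry we may assume it is that of column $\bar3$.

Take a scaling limit and write $\xi=(p,q)$. Call $s$ *live* at $\sigma$ if $a_s(\sigma)=0$. Column $\bar3$ is always live, and at each time so is some row. Almost every time is of one of two types:

- Type I: $O(\sigma)$ consists of a row and a column which are adjacent in $\Gamma$.
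- Type II: exactly one row and one column are live.

To see this, take a time at which Lemma 4(b) holds. Only live strategies are played, and the live strategies of each player earn equal payoffs. If all rows were live, uniqueness would give $q=q^*$, the equilibrium strategy. Then all columns would be live, contradicting Lemma 4(c). Likewise, not all columns are live. If either player's strategy is pure, the absence of ties forces Type II. Otherwise $\xi$ is a fixed point supported on the two live rows and the two live columns, and Lemma 5 gives Type I.

Suppose that almost all large times are of Type I. Then Lemma 7 gives a directed cycle avoiding $\bar3$. Arcs join rows to columns, so this cycle has length four, as required.

We show that the other case is impossible. In that case there are arbitrarily large times of Type II. They form an open set, on which $q=e_3$ almost everywhere. The averages of $q$ converge to $q^*$, so Type I has positive measure beyond every time. Hence there is a maximal interval $[\sigma_1,\sigma_2]$, with $0<\sigma_1<\sigma_2<\infty$, on which almost every time is of Type II.

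We claim that $|O(\sigma)|=1$ at each endpoint $\sigma$. By maximality, $\sigma$ is a limit of times of Type I. So $O(\sigma)\subseteq\{s,s'\}$ for some arc $s\to s'$. Suppose that equality holds, and let $z$ be the fixed point of this arc. Almost everywhere near $\sigma$ we have $\xi_s=\xi_{s'}=0$, so (1) gives $z\cdot\dot a=\xi\cdot g(z)=0$. Since $z\cdot a(\sigma)=0$, the four strategies in the support of $z$ stay live near $\sigma$. This excludes nearby times of Type II, a contradiction. The claim follows.

On $[\sigma_1,\sigma_2]$ we have $q=e_3$ almost everywhere. So for distinct rows $i,i'$, the difference $a_i-a_{i'}$ is affine with nonzero slope. If all three rows were live at one endpoint, only one would be live at the other, contradicting the claim. Thus, at each endpoint, two rows and all three columns are live.

Some row $i$ is therefore live at both endpoints. Each affine function $a_i-a_{i'}$ is nonpositive at both endpoints, and hence throughout. So row $i$ is live on the whole interval, and $p=e_i$ almost everywhere on it. Then $a_{\bar1}-a_{\bar3}$ is affine with nonzero slope. But it vanishes at both endpoints, a contradiction. □

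## References

[1] Ethan Akin and Viktor Losert. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology*, 20:231–258, 1984.

[2] James P. Bailey, Sai Ganesh Nagarajan, and Georgios Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134, 2021.

[3] James P. Bailey and Georgios Piliouras. Multiplicative weights update in zero-sum games. In *EC*, pages 321–338, 2018.

[4] Yun Kuen Cheung. Multiplicative weights updates with constant step-size in graphical constant-sum games. In *NeurIPS*, 2018.

[5] Yun Kuen Cheung and Georgios Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. In *COLT*, 2019.

[6] Yun Kuen Cheung and Georgios Piliouras. Chaos, extremism and optimism: Volume analysis of learning in games. In *NeurIPS*, 2020.

[7] Jonathan Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 18(1):202–226, 1993.

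[8] A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 11:279–303, 1995.

[9] Josef Hofbauer, Sylvain Sorin, and Yannick Viossat. Time average replicator and best-reply dynamics. *Math. Oper. Res.*, 34(2):263–269, 2009.

[10] Georg Ostrovski and Sebastian van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: Transition combinatorics and questions on ergodicity. arXiv:1011.2018, 2010.

[11] Georgios Piliouras and Jeff S. Shamma. Optimization despite chaos: Convex relaxations to complex limit sets via Poincaré recurrence. In *SODA*, pages 861–873, 2014.

[12] Colin Sparrow, Sebastian van Strien, and Christopher Harris. Fictitious play in 3×3 games: The transition between periodic and chaotic behaviour. *Games and Economic Behavior*, 63:259–291, 2008.

[13] Andre Wibisono, Molei Tao, and Georgios Piliouras. Alternating mirror descent for constrained min-max games. In *NeurIPS*, 2022.
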